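\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Optimal Size Accuracy in Nonparametric Significance and Conditional Independence Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how close to its nominal level a nonparametric significance test can be held, and at what cost in power. Suppose that the regression function and the conditional distribution of the tested covariates have smoothness $\tau$ and $\lambda$ in $q$ conditioning covariates, where $\tau+\lambda>q/2$. The distribution of the conditioning covariates is arbitrary. We prove that a test can combine a worst-case size error $O(\eta_n)$ with the local power of the oracle integrated conditional moment test if and only if $\eta_n/n^{1-2(\tau+\lambda)/q}\to\infty$. One randomized multiplier bootstrap test attains this for all $\tau$ and $\lambda$ at once. For bounded errors we also find the price of greater accuracy: size error $\eta$ corresponds to the detection rate $n^{-1/2}\{1+\log(1/\eta)/\log n\}^{1/2}$, and all power disappears at $\eta=\exp(-Cn\log n)$. The lower bounds hold for every test, and all results extend to conditional independence.
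\end{abstract}

\section{Introduction}

Whether a group of regressors can be dropped from a nonparametric regression is one of the central questions of specification analysis. One family of tests relies on local smoothing, as in Fan and Li (1996) and Lavergne and Vuong (2000). Another applies the integrated conditional moment (ICM) idea of Bierens (1982) and Stute (1997). Delgado and Gonz\'alez Manteiga (2001) showed that ICM significance tests detect alternatives at distance $n^{-1/2}$ from the null. Recent contributions that allow flexible first-step estimators include Lundborg et al.\ (2024), Escanciano (2026), and Lee and Zhang (2026).

The hard part of the problem is the level. The null regression function must be estimated, and this affects the null distribution. Song and Yuan (2026) call this the nonparametric estimation effect. They propose a projection that removes it to first order, with the aim of using a multiplier bootstrap when the covariates have unbounded support. In their simulations the main gain is in size. In one design with two conditioning covariates and $n=400$, the null rejection frequency at the $10\%$ level falls from $0.497$ to $0.192$. This raises a question that first-order theory cannot answer. How much of the size error can be removed by a better test, and how much belongs to the problem?

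Two strands of work come closest. The first studies bootstrap refinements, where each iteration removes a further term of an Edgeworth expansion (Beran, 1988; Hall, 1992). Hall and Jing (1995) bound the worst-case coverage error of intervals for a mean, and Calonico et al.\ (2022) find the minimax coverage error among Wald-type local polynomial intervals. The second strand concerns conditional independence. Shah and Peters (2020) show that without restrictions on the null, no valid test has power. Under smoothness restrictions, Kim et al.\ (2022) and Chen et al.\ (2026) give one-sided bounds on the size error of local permutation tests. To our knowledge, the smallest size error that is compatible with a given power has not been determined for either hypothesis.

This paper determines it. Let $\tau$ and $\lambda$ be the smoothness of the two nuisance functions, let $q$ be the number of conditioning covariates, and put
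\[
 b_n=n^{1/2-(\tau+\lambda)/q}.
\]
The size error is the largest absolute difference between the null rejection probability and the nominal level. We prove the following.
\begin{enumerate}
\item Any size error of larger order than $b_n^2$ can be attained with the local power of the oracle ICM test, which knows both nuisance functions. The test does not use $\tau$ or $\lambda$, and the covariates need no density, support, or tail condition. The bound contains no Edgeworth term, however small $b_n^2$ is.
\item No test with size error $O(b_n^2)$ has this power. More generally, size error $O(b_n^k)$ forces the worst-case local power function to be flat to order $k$ at the null.
\item With bounded errors, the optimal detection rate at size error $\eta$ is $n^{-1/2}\{1+\log(1/\eta)/\log n\}^{1/2}$. The parametric rate is therefore compatible with every polynomial accuracy, and with nothing finer.
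\item A test with size error below $\exp(-Cn\log n)$ has no power even against fixed alternatives.
\end{enumerate}

The main device for the upper bound is a small random perturbation of a locally projected process. Its conditional density is affine in each block score, so its null distribution can be computed exactly. The lower bounds continue a mixture of null distributions analytically, in a correlation parameter, until it imitates an alternative.

Several ingredients are borrowed. The product form of the bias of a least squares projection is due to Donald and Newey (1994); see also Newey and Robins (2018). The threshold $\tau+\lambda>q/2$ and the use of two sets of randomly signed bumps come from Robins et al.\ (2009). Products of the form $\prod(1+it\xi_j)$ were used by McLeish (1974) to prove central limit theorems. We superpose scales as in Antos et al.\ (2000) and round bounded scores to signs as in Gossner and Schlag (2013). Lemma \ref{lem.cube} uses a duality familiar from the study of approximate degree (Bogdanov et al., 2016), and Theorem \ref{thm.nopower} builds on the idea behind the result of Shah and Peters (2020).

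Section \ref{sec.test} constructs the test, and Section \ref{sec.theory} gives its first-order properties. Section \ref{sec.boot} bounds the error of the multiplier bootstrap. Section \ref{sec.opt} contains the lower bounds and the full trade-off. Section \ref{sec.ci} treats conditional independence, and Section \ref{sec.concl} concludes. All proofs are in the appendices.

\section{Testing procedure}\label{sec.test}

We observe $n$ independent copies of $(Y,W)$, where $Y\in\R$ and $W=(X,Z)\in\R^q\times\R^p$. Write $Y=m(X)+\epsilon$ with $\E[\epsilon|X]=0$. The hypothesis is
\[
 H_0:\ \E[\epsilon|W]=0\quad a.s.
\]
For $w=(x,z)$ let $1_w(W)=1(X\le x)1(Z\le z)$, and define
\[
 \gamma_w(X)=1(X\le x)F_{Z|X}(z|X),\qquad d_w(W)=1_w(W)-\gamma_w(X).
\]
Then $H_0$ holds if and only if $\E[\epsilon d_w(W)]=0$ for all $w$. If $m$ and $F_{Z|X}$ were known, one would use the oracle process
\[
 R_n^0(w)=n^{-1/2}\sum_{i=1}^n\epsilon_id_w(W_i).
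\]
This is the linear term of the process of Delgado and Gonz\'alez Manteiga (2001), without its density weight.

Our feasible version depends on a single integer $l\ge1$. Let $\mathcal W_l=(2^{-l}\mathbb Z\cap[-l,l])^{q+p}$, let $J$ be its cardinality, and let $\mathcal X_l=(-l,l]^q$. Set
\[
 K=\binom{l+q}{q}J^l,\quad H=K(4l)^{q+2},\quad \nu=\frac1{lJ},\quad T=\frac3\nu,\quad \varsigma=\frac1{8lT}.
\]
For a vector or matrix, $\|\cdot\|_1$ is the sum of the absolute values of its entries.

We first form blocks. Split the sample into folds $0,\dots,l$ of size $n_0=\lfloor n/(l+1)\rfloor$. Fold $0$ is the pilot fold, and the others are the main folds. Let $h$ be the largest number $2^{-j}$ with $j\ge l$ and $nh^q\le H$. Partition $\mathcal X_l$ into left-open, right-closed cubes of side $h$, called cells. Within each fold and cell, list the observations by index and cut the list into blocks of size $K$. Observations that belong to no block are discarded.

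For a block $B$, let $\Pi_B$ be the orthogonal projection of $\R^K$ onto the vectors of values at $(X_i)_{i\in B}$ of polynomials of degree at most $l$. It is defined for every configuration of points, so no random denominator arises. The block score and its truncation are the vectors in $\R^J$ given by
\[
 U_B(w)=n^{-1/2}Y_B^\top(I-\Pi_B)1_w(W_B),\quad w\in\mathcal W_l,\qquad \xi_B=U_B1\{\|U_B\|_1\le\varsigma\}.
\]
Here a subscript $B$ on the data denotes the vector of values over the block. Put
\[
 \hat S_n=\sum_{B\text{ main}}\xi_B,\qquad \hat\Sigma_n=l\sum_{B\text{ pilot}}\xi_B\xi_B^\top .
\]

A direct comparison of $\hat S_n$ with $N(0,\hat\Sigma_n)$ would incur the errors of the normal approximation and of the covariance estimate. We remove both by perturbing $\hat S_n$. Let
\[
 \kappa(y)=\frac{2(y-\sin y)}{\pi y^3},
\]
the positive, even density with characteristic function $(1-|t|)_+^2$. Let $\zeta\in\R^J$ have independent coordinates with density $\kappa$, and let $\kappa_\nu$ be the density of $\nu\zeta$. Define
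\begin{align}
 f_n^*&=\kappa_\nu*N(0,\hat\Sigma_n),\qquad \hat f_n=\prod_{B\text{ main}}\big(1-\xi_B^\top\nabla\big)f_n^*,\label{eq.fhat}\\
 \Delta_n&=T^2\Big\|\sum_{B\text{ main}}\xi_B\xi_B^\top-\hat\Sigma_n\Big\|_1+T^3\sum_{B\text{ main}}\|\xi_B\|_1^3.\notag
\end{align}
Lemma \ref{lem.kernel} shows that $\hat f_n$ is a probability density when $\Delta_n\le1/2$. Our process $\hat R_n=(\hat R_n(w))_{w\in\mathcal W_l}$ is a draw from $\hat f_n$ if $\Delta_n\le1/2$, and from $\kappa_\nu(\cdot-\hat S_n)$ otherwise.

\begin{remark}
Translation by $\xi_B$ is the operator $\exp(-\xi_B^\top\nabla)$, and \eqref{eq.fhat} keeps only its linear part. This makes $\hat f_n$ affine in each score, so its expectation involves only the means of the scores. At the same time, dropping the quadratic terms nearly cancels the Gaussian factor of $f_n^*$, so $\hat f_n$ is concentrated near $\hat S_n$.
\end{remark}

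The Kolmogorov--Smirnov (KS) and Cram\'er--von Mises (CvM) statistics are
\[
 \max_{w\in\mathcal W_l}|\hat R_n(w)|\qquad\text{and}\qquad\Big\{\int\hat R_n(\lceil w\rceil)^2F_{W_n}(dw)\Big\}^{1/2}.
\]
Here $F_{W_n}$ is the empirical distribution of $W$ in the pilot fold. The point $\lceil w\rceil$ is obtained by rounding each coordinate up to the grid, or down to $l$ if it exceeds $l$. We write $\|\hat R_n\|_n$ for either statistic, and $\|\cdot\|$ for the corresponding supremum or $L^2(F_W)$ norm.

\section{Theoretical results}\label{sec.theory}

Let $\mathscr H(\tau,L)$ be the class of measurable $g:\R^q\to\R$ that, on every cube of side $h\le1$, are uniformly within $Lh^\tau$ of a polynomial of degree at most $\lfloor\tau\rfloor$. This is a H\"older class for noninteger $\tau$ and a Zygmund class for integer $\tau$. Its members need not be bounded. Fix $\tau,\lambda>0$ and $L\ge2$, and put
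\[
 s=\tau+\lambda>q/2,\qquad r=1+2s/q>2,\qquad b_n=n^{1/2-s/q}=n^{1-r/2}.
\]

\begin{Assumption}\label{ass.mom}
$\E|\epsilon|^r\le L^r$.
\end{Assumption}
\begin{Assumption}\label{ass.smooth}
$m\in\mathscr H(\tau,L)$, and some version of the conditional distribution satisfies $F_{Z|X}(z|\cdot)\in\mathscr H(\lambda,L)$ for every $z$.
\end{Assumption}
\begin{Assumption}\label{ass.l}
$l=l_n\to\infty$ and, for large $n$, $C_{l_n}\le\min(M_n,\log n)$. Here $M_n\to\infty$ is chosen freely, and $C_l$ is the largest of the constants so denoted in the proofs.
\end{Assumption}

Let $\mathcal P_0$ be the set of null distributions that satisfy Assumptions \ref{ass.mom} and \ref{ass.smooth}. Nothing is assumed about the distribution of $X$, and $Z$ may be discrete. For comparison, the bandwidth condition of Song and Yuan (2026) requires $\tau>p+q$ and smooth densities. The constants $C_l$ depend only on $l$, $p$, and $q$. Hence Assumption \ref{ass.l} can be met without knowing $\tau$, $\lambda$, or $L$.

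Let $R_\infty$ be the centered Gaussian process with covariance $\E[\epsilon^2d_w(W)d_{w'}(W)]$, and let $\Longrightarrow$ denote weak convergence in $\ell^\infty(\R^{q+p})$.

\begin{theorem}\label{thm.null}
Under $H_0$ and Assumptions \ref{ass.mom}--\ref{ass.l}, $R_n^0\Longrightarrow R_\infty$ and
\[
 \max_{w\in\mathcal W_l}|\hat R_n(w)-R_n^0(w)|=o_p(1),\qquad \|\hat R_n\|_n=\|R_n^0\|+o_p(1).
\]
\end{theorem}

A local alternative at $P\in\mathcal P_0$ is a sequence $P_n$ such that
\[
 \int\big\{\sqrt n(dP_n^{1/2}-dP^{1/2})-\tfrac12\dot\ell\,dP^{1/2}\big\}^2\to0
\]
for some score $\dot\ell$. Its direction is $\Psi(W)=\E[\epsilon\dot\ell|W]$. With normal errors, for example, one may add $\Psi(W)/\sqrt n$ to the regression function.

\begin{theorem}\label{thm.local}
Under Assumption \ref{ass.l} and a local alternative at $P\in\mathcal P_0$, $\|\hat R_n\|_n$ converges in distribution to $\|R_\infty+\mu\|$, where $\mu(w)=\E[\Psi(W)d_w(W)]$.
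\end{theorem}

\begin{theorem}\label{thm.alt}
Under a fixed alternative and Assumptions \ref{ass.mom}--\ref{ass.l}, $n^{-1/2}\hat R_n(w)\to\E[\epsilon1_w(W)]$ in probability for every $w\in\bigcup_l\mathcal W_l$. The limit is nonzero for some such $w$.
\end{theorem}

Call $P$ nondegenerate if $\|R_\infty\|$ is not almost surely zero. The distribution function of $\|R_\infty\|$ is then continuous, and strictly increasing on $[0,\infty)$ (Davydov et al., 1998, Theorem 11.1). Fix a level $\alpha\in(0,1)$, and let $c_\alpha$ be the $(1-\alpha)$-quantile. A sequence of tests has \emph{oracle power} if its rejection probability tends to $\Pb(\|R_\infty+\mu\|>c_\alpha)$ under every local alternative at every nondegenerate $P\in\mathcal P_0$.

\section{Multiplier bootstrap}\label{sec.boot}

With independent standard normal multipliers $V_B$, let
\[
 \hat R_n^*=\sqrt l\sum_{B\text{ pilot}}V_B\xi_B+\nu\zeta .
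\]
Its conditional density is $f_n^*$. The next result is a finite-sample bound.

\begin{theorem}\label{thm.boot}
Let $l\ge\max(\tau,\lambda,L)$, $n>l$, and $P\in\mathcal P_0$. Let $\varphi:\R^J\to[0,1]$ be a measurable function, which may also depend measurably on the pilot fold. Then
\[
 |\E\varphi(\hat R_n)-\E\varphi(\hat R_n^*)|\le C_lb_n .
\]
If $\varphi$ is even, the bound improves to $C_lb_n^2$.
\end{theorem}

For a possibly randomized test $\phi_n$, define the size error
\[
 \mathcal E_n(\phi_n)=\sup_{P\in\mathcal P_0}|\E_P\phi_n-\alpha|.
\]
Randomization cannot be avoided here, since $\mathcal P_0$ contains point masses. Let $\hat\phi_n$ reject when $\|\hat R_n\|_n$ exceeds the conditional $(1-\alpha)$-quantile of $\|\hat R_n^*\|_n$.

\begin{theorem}\label{thm.test}
Under Assumption \ref{ass.l}, $\mathcal E_n(\hat\phi_n)\le M_nb_n^2$ for all large $n$, and $\hat\phi_n$ has oracle power. The KS version is consistent against every fixed alternative that satisfies Assumptions \ref{ass.mom} and \ref{ass.smooth}.
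\end{theorem}

The same test serves for all $(\tau,\lambda,L)$. Consider the normal designs for the significance test in Song and Yuan (2026), where $m$ is linear and $(W,\epsilon)$ is Gaussian. They satisfy our assumptions for every $\tau$ and $\lambda$ with a suitable $L$. The null rejection probability there is thus $\alpha+O(n^{-A})$ for every $A$.

\section{Optimal size accuracy}\label{sec.opt}

Let $\mathcal P_0^b\subset\mathcal P_0$ be the subclass with $|\epsilon|\le L$, and let $\mathcal E_n^b\le\mathcal E_n$ be the size error over it. The lower bounds use a simple family. Under $P^0$, let $X\sim N(0,\sigma^2I_q)$, $Z\sim N(0,I_p)$, and a fair sign $Y$ be independent. Let $D$ be the sign of the first coordinate of $Z$. For $|m|,|g|\le1/2$ and $|\theta|\le1/4$, define
\begin{equation}\label{eq.family}
 dP_{m,g,\theta}=\big[\{1+m(X)Y\}\{1+g(X)D\}+\theta YD\big]\,dP^0.
\end{equation}
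Given $X$, the variables $Y$ and $D$ have means $m(X)$ and $g(X)$ and covariance $\theta$. The null holds when $\theta=0$, and $P_{m,g,t/\sqrt n}$ is a local alternative. Put
\[
 \Gamma_k(t)=2\big(6t/\sqrt{k+1}\big)^{k+1}.
\]

\begin{theorem}\label{thm.flat}
Let $k\ge1$ be an integer, and let $\phi_n$ be tests with $\liminf_n\mathcal E_n^b(\phi_n)/b_n^k<\infty$. For all $t,\iota>0$ there are $\sigma$, $m$, and $g$ with $|m|,|g|\le\iota$ and $P_{m,g,0}\in\mathcal P_0^b$ such that
\[
 \liminf_n\E_{P_{m,g,t/\sqrt n}}\phi_n\le\alpha+\Gamma_k(t)+\iota .
\]
If $\liminf_n\mathcal E_n^b(\phi_n)/b_n^k=0$, one may take $\sigma=1$.
\end{theorem}

The null distribution in this theorem does not change with $n$. The power of an oracle ICM test rises like $t^2$ near the null, whereas $\Gamma_2(t)$ is of order $t^3$. This gives our main result.

\begin{corollary}\label{cor.iff}
Let $\eta_n>0$. For either statistic, tests with oracle power and $\mathcal E_n(\phi_n)=O(\eta_n)$ exist if and only if
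\[
 \eta_n\big/n^{1-2(\tau+\lambda)/q}\to\infty .
\]
\end{corollary}

We next find the price of greater accuracy. Let $\mathcal A_l(\rho)$ be the set of distributions that satisfy Assumption \ref{ass.smooth}, $|\epsilon|\le L$, and
\[
 \E[\epsilon|W]=\rho\Psi(W),\qquad|\Psi|\le1,\qquad\max_{w\in\mathcal W_l}\big|\E[\Psi(W)1_w(W)1\{X\in\mathcal X_l\}]\big|\ge1/l .
\]
Every nonzero direction meets the last condition for all large $l$, whatever the covariate distribution. Define
\[
 \rho_n(\eta)=\frac1{\sqrt n}\Big\{1+\frac{\log(1/\eta)}{\log n}\Big\}^{1/2}.
\]

\begin{theorem}\label{thm.trade}
Fix $\bar\pi\in(\alpha,1)$ and a sufficiently large $l$. There are $c,C>0$ such that the following hold for all large $n$ and all $\eta\in[n^{-n},(\bar\pi-\alpha)/2]$.
\begin{enumerate}
\item[(i)] Some test with $\mathcal E_n^b\le\eta$ has power at least $\bar\pi$ throughout $\mathcal A_l(\rho)$, for every $\rho\ge C\rho_n(\eta)$.
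\item[(ii)] Every test with $\mathcal E_n^b\le\eta$ has power less than $\bar\pi$ at some member of $\mathcal A_l(c\rho_n(\eta))$.
\end{enumerate}
\end{theorem}

By (i), a bounded-error alternative with fixed $\rho$ can still be detected with size error $\exp(-c'n\log n)$ for some $c'>0$. The last result shows that the order of this exponent cannot be improved.

\begin{theorem}\label{thm.nopower}
If $\mathcal E_n^b(\phi_n)\le\exp\{-8(s/q)n\log n\}$, then $\E_Q\phi_n\to\alpha$ for every distribution $Q$ under which $|Y|\le L$ and $X$ has a bounded density.
\end{theorem}

Smoothness therefore escapes the impossibility theorem of Shah and Peters (2020) only if some size error is tolerated.

\section{Testing conditional independence}\label{sec.ci}

Consider $H_0^{CI}:Y\perp Z\,|\,X$. Put $\epsilon(y)=1(Y\le y)-F_{Y|X}(y|X)$. The oracle process is now $n^{-1/2}\sum_i\epsilon_i(y)d_w(W_i)$. Replace $\mathcal W_l$ by the same grid in $\R^{1+q+p}$, use the block scores
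\[
 U_B(y,w)=n^{-1/2}1(Y_B\le y)^\top(I-\Pi_B)1_w(W_B),
\]
and take the norms over $(y,w)$. Let $\mathcal P_0^{CI}$ consist of the distributions that satisfy $H_0^{CI}$ and have $F_{Y|X}(y|\cdot)\in\mathscr H(\tau,L)$ and $F_{Z|X}(z|\cdot)\in\mathscr H(\lambda,L)$ for all $y$ and $z$. No moment condition is needed.

\begin{theorem}\label{thm.ci}
All results of Sections \ref{sec.theory}--\ref{sec.opt} hold with $\mathcal P_0^{CI}$ in place of both $\mathcal P_0$ and $\mathcal P_0^b$, and with $\epsilon(y)$, $F_{Y|X}(y|\cdot)$, and $\Psi(y,\cdot)$ in place of the error, the regression function, and the direction.
\end{theorem}

\section{Conclusion}\label{sec.concl}

The nonparametric estimation effect cannot be removed completely. At full local power it leaves a size error just above $n^{1-2(\tau+\lambda)/q}$, and the normal approximation, studentization, and tails of the covariates add nothing to this order. Greater accuracy costs power at the rate in Theorem \ref{thm.trade}. Our tuning constants are chosen to keep the proofs short and are very large. The results are therefore benchmarks, and we make no claim about performance in moderate samples.

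\appendix
\section{Some definitions}\label{app.def}

We assume $l\ge\max(\tau,\lambda,L)$ throughout, which holds eventually under Assumption \ref{ass.l}. Constants $C_l$ depend only on $(l,p,q)$ and may change between occurrences. Under Assumption \ref{ass.l}, $C_ln^{-c}\to0$ for every $c>0$. Write $\mathbf X=(X_1,\dots,X_n)$. The \emph{label} of an observation is its cell, with one extra label for $X\notin\mathcal X_l$. The labels determine the blocks.

\paragraph{Block scores.} For $w\in\mathcal W_l$, the function $1(X\le x)$ is constant on each cell. Hence
\begin{equation}\label{eq.res}
 \|(I-\Pi_B)m(X_B)\|_2\le\sqrt KLh^\tau,\qquad\|(I-\Pi_B)\gamma_w(X_B)\|_2\le\sqrt KLh^\lambda .
\end{equation}
Also $\operatorname{tr}\Pi_B\le KJ^{-l}$. With $u_i=n^{-1/2}JK(|\epsilon_i|+L)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq.env}
 \|U_B\|_1\le J\max_w|U_B(w)|\le\max_{i\in B}u_i,\qquad n\E u_i^r\le C_lb_n .
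\end{equation}
Since $I-\Pi_B$ is a projection and $\E[\epsilon|X]=0$, \eqref{eq.res} also gives
\begin{equation}\label{eq.mean}
 \Big|\sqrt n\,\E[U_B(w)|\mathbf X]-\sum_{i\in B}(1-\Pi_{B,ii})\E[\epsilon_i1_w(W_i)|X_i]\Big|\le KL^2h^s .
\end{equation}
The sum vanishes under $H_0$, and $\sqrt nh^s\le C_lb_n$. If $n\ge H2^{lq}$, then $nh^q>H2^{-q}$. In that case the number of discarded observations in a fold that lie in $\mathcal X_l$ is at most
\begin{equation}\label{eq.unused}
 K(2l/h)^q\le n/(16l^2)\le n_0/(4l).
\end{equation}
We include $H2^{lq}$ among the constants $C_l$.

\paragraph{Bumps.} Let $\delta\in(0,1)$. Take a smooth $\chi:\R^q\to[0,1]$ that is supported in $(0,1)^q$, equals one on a set of measure at least $1-\delta$, and has derivatives of order $j$ bounded by $C(j,q)\delta^{-j}$. Let $\bar f$ be the maximum of the density of $X$ under $P^0$. Tile $\R^q$ with cubes of side $\bar h=\{\delta/(n\bar f)\}^{1/q}$, and let $\chi_j$ be the copy of $\chi$ on cube $j$. Each cube has probability at most $\delta/n$. By averaging over translations, we may position the tiling so that $\Pb\{\sum_j\chi_j(X)\ne1\}\le\delta$. Put
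\begin{equation}\label{eq.beta}
 a=c_0(\delta\bar h)^\tau,\qquad a'=c_0(\delta\bar h)^\lambda,\qquad\beta=\sqrt n\,aa'=c_0^2\delta^{s+s/q}\bar f^{-s/q}b_n .
\end{equation}

For any signs $\omega_j$, consider $a\sum_j\omega_j\chi_j$ on a cube of side $h'$, and put $x=h'/(\delta\bar h)$. Use the zero polynomial if $x\ge1$, and the Taylor polynomial of degree $\lfloor\tau\rfloor$ otherwise. The approximation error is at most $Cc_0h'^\tau\min(x^{-\tau},x^{\lfloor\tau\rfloor+1-\tau})$. Along sample sizes with $n_{v+1}\ge2^qn_v$, the value of $x$ at least doubles at each step, so these errors sum geometrically. We fix $c_0=c_0(\tau,\lambda,q)$ so that every such sum of bump functions lies in $\mathscr H(\tau,1)$, and every analogous sum with $a'$ lies in $\mathscr H(\lambda,1)$.

Under \eqref{eq.family} we have $|\epsilon|\le3/2$ and $F_{Z|X}(z|x)=P^0(Z\le z)+g(x)\E_{P^0}[D1(Z\le z)]$. Hence $P_{m,g,0}\in\mathcal P_0^b$ whenever $m$ and $g$ are such sums and are bounded by $1/2$.

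\paragraph{Mixtures.} Fix $m_0$ and $g_0$ with $|m_0|+a\le1/2$ and $|g_0|+a'\le1/2$, and let
\[
 m=m_0+a\sum_j\omega_j\chi_j,\qquad g=g_0+a'\sum_j\omega_j'\chi_j .
\]
Let $\E_0$ refer to drawing all signs independently and fairly, and then sampling from $P_{m,g,0}$. Put $A_j=\E_0[\omega_j|\text{data}]$ and $A_j'=\E_0[\omega'_j|\text{data}]$. Both vanish for empty cubes. For a test $\phi$ and $t\in\mathbb C$, define the polynomials
\[
 \Lambda_t=\prod_j(1+tA_jA_j'/\beta),\qquad G(t)=\E_0[(\phi-\alpha)\Lambda_t].
\]

\section{Proofs of theorems}

\begin{proof}[Proof of Theorem \ref{thm.null}]
Weak convergence of $R_n^0$ follows from Lemma \ref{lem.max}. By Lemma \ref{lem.kernel}, the conditional density of $\hat R_n-\hat S_n$ is at most $2\kappa_\nu$. Since $\kappa(y)=O(y^{-2})$, for every $x>0$,
\begin{equation}\label{eq.noise}
 \Pb(\|\hat R_n-\hat S_n\|_\infty>x)\le2\Pb(\nu\|\zeta\|_\infty>x)\le CJ\nu/x\to0 .
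\end{equation}
By \eqref{eq.env}, the probability that some score is truncated is at most $n\Pb(u_1>\varsigma)\le C_lb_n\to0$.

Let $U_B^0(w)=n^{-1/2}\sum_{i\in B}\epsilon_id_w(W_i)$. Given $\mathbf X$, the differences $U_B-U_B^0$ are independent, with means bounded by \eqref{eq.mean}. Lemma \ref{lem.lin} therefore gives
\[
 \E\Big\|\sum_{B\text{ main}}(U_B-U_B^0)\Big\|_2^2\le\E\sum_B\|U_B-U_B^0\|_2^2+C_lb_n^2\to0 .
\]
By \eqref{eq.unused}, the expected fraction of observations outside the main blocks is at most $2/l+l/n+\Pb(X\notin\mathcal X_l)\to0$. Their contribution to $R_n^0$ is uniformly $o_p(1)$ by Lemma \ref{lem.max}. This proves the approximation on the grid.

It remains to show that $\|R_n^0\|_n-\|R_n^0\|=o_p(1)$. The map $w\mapsto d_w$ is right continuous, so the increasing grids have a dense union in the covariance semimetric. For KS, the claim follows from total boundedness and asymptotic equicontinuity. For CvM, the laws of $\lceil W\rceil$ under $F_{W_n}$ and $F_W$ differ by $O_p(\sqrt{J/n_0})$ in total variation, and $\sup_w|R_n^0(w)|=O_p(1)$. Finally, by dominated convergence,
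\[
 \E\int\{R_n^0(\lceil w\rceil)-R_n^0(w)\}^2F_W(dw)=\int\E[\epsilon^2(d_{\lceil w\rceil}-d_w)^2]F_W(dw)\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.local}]
The approximations of Theorem \ref{thm.null} persist by contiguity. By Le Cam's third lemma for Donsker classes (van der Vaart and Wellner, 1996, Theorem 3.10.12), $R_n^0$ converges to $R_\infty$ plus the drift $\E[\dot\ell\epsilon d_w]=\mu(w)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.alt}]
The bound \eqref{eq.noise} and the truncation bound do not use $H_0$. Neither do identity \eqref{eq.dec} below and the inequality $\E[\|\Pi_Bd_w(W_B)\|_2^2|\mathbf X]\le\operatorname{tr}\Pi_B$. With \eqref{eq.res} and the Cauchy--Schwarz inequality, these give
\[
 n^{-1/2}\E\sum_B|U_B(w)-U_B^0(w)|\le Lh^\tau+L^2h^\lambda+LJ^{-l/2}\to0 .
\]
The main blocks contain all but a vanishing fraction of the sample. Hence
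\[
 n^{-1/2}\sum_{B\text{ main}}U_B^0(w)\to\E[\epsilon d_w]=\E[\epsilon1_w]
\]
in probability. This function of $w$ is right continuous and not identically zero, so it is nonzero at some dyadic point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.boot}]
By Lemmas \ref{lem.kernel} and \ref{lem.tail},
\[
 \Big|\E\varphi(\hat R_n)-\E\int\varphi\hat f_n\Big|\le\E\big[e^{\Delta_n}1\{\Delta_n>1/2\}\big]\le C_lb_n^2 .
\]
Let $\pi^*(v)=\int\varphi(y)f_n^*(y-v)\,dy$. Then $\E\pi^*(0)=\E\varphi(\hat R_n^*)$. By Lemma \ref{lem.kappa}, every partial derivative of $\pi^*$ of order $j$ is bounded by $T^j$.

Let $\mathcal F$ be generated by the pilot fold and all labels. Given $\mathcal F$, the function $\pi^*$ is fixed and the main scores are independent. With $\bar\xi_B=\E[\xi_B|\mathcal F]$, we obtain the exact identity
\begin{equation}\label{eq.exact}
 \E\Big[\int\varphi\hat f_n\,\Big|\,\mathcal F\Big]=\prod_{B\text{ main}}(1+\bar\xi_B^\top\nabla)\,\pi^*(0).
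\end{equation}
By \eqref{eq.env} and \eqref{eq.mean}, $\|\bar\xi_B\|_1\le\sum_{i\in B}v_i$, where
\[
 v_i=n^{-1/2}JL^2h^s+\varsigma^{1-r}\E[u_i^r|\text{label of }i].
\]
The $v_i$ are i.i.d.\ with $n\E v_i\le C_lb_n$. Since the blocks are disjoint, the terms of order $j$ in \eqref{eq.exact} are bounded in total by $T^j\sum_{i_1<\dots<i_j}v_{i_1}\cdots v_{i_j}$. This has expectation at most $(C_lb_n)^j/j!$. Summing over $j\ge1$ and using $b_n\le1$ gives the first bound. If $\varphi$ is even, then so is $\pi^*$, and the terms of order one vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.test}]
The rejection region is symmetric and depends only on the pilot fold. Its bootstrap probability is exactly $\alpha$, because $\hat R_n^*$ has a density. Theorem \ref{thm.boot} gives the size bound.

For oracle power, we show that the critical value tends to $c_\alpha$ in probability under a nondegenerate null. The noise $\nu\zeta$ and the truncation are negligible as before. By Lemma \ref{lem.lin}, we may then replace $\hat R_n^*$ by $\sqrt l\sum_{B\text{ pilot}}V_BU_B^0$. Compare this vector with $\sqrt{l/n}\sum_iV_i\epsilon_id_w(W_i)$, which has one multiplier for each observation in the pilot blocks. Both vectors are conditionally Gaussian, and the entries of their covariance matrices differ by
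\[
 \frac ln\sum_{B\text{ pilot}}\ \sum_{i\ne i'\in B}\epsilon_i\epsilon_{i'}d_w(W_i)d_{w'}(W_{i'}).
\]
Given all the $W_i$, the block terms are independent and centered. Let $r'=\min(2,r/2)>1$. For such terms, the $r'$-th absolute moment of the sum is at most twice the sum of the individual moments (von Bahr and Esseen, 1965). The display thus has $r'$-th absolute moment at most $C_ln^{1-r'}$. Since $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_{op}\le\|\Sigma_1-\Sigma_2\|_{op}^{1/2}$, the two vectors can be coupled to differ by $o_p(1)$.

By \eqref{eq.unused} and Lemma \ref{lem.max}, we may add the discarded pilot observations. Since $ln_0/n\to1$, the conditional multiplier central limit theorem for Donsker classes (van der Vaart and Wellner, 1996, Theorem 2.9.6) gives the limit $R_\infty$. The grid is removed as in the proof of Theorem \ref{thm.null}. So the critical value converges, and by contiguity it also converges under local alternatives. The law of $R_\infty+\mu$ is absolutely continuous with respect to that of $R_\infty$, so $\|R_\infty+\mu\|$ has no atom at $c_\alpha$. Theorem \ref{thm.local} now gives oracle power.

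Under a fixed alternative, \eqref{eq.env} gives $\E\operatorname{tr}\hat\Sigma_n\le C_l$. The critical value is then $o_p(\sqrt n)$, and consistency follows from Theorem \ref{thm.alt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.flat}]
We may assume $\iota\le1/2$ and $t\le\sqrt{k+1}/2$, since for larger $t$ the bound exceeds one. Suppose that $\mathcal E_n^b\le M_0b_n^k$ along a subsequence.

First choose $\delta\le\delta_0$ so that the difference in Lemma \ref{lem.mix}(c) is at most $\iota/3$ whenever $a$, $a'$, and $1/n$ are small enough. By \eqref{eq.beta}, the ratio $b_n/\beta$ does not depend on $n$ and tends to zero as $\sigma\to\infty$. Choose $\sigma$ so that $M_0(6tb_n/\beta)^k\le\iota/3$. If $M_0$ can be taken arbitrarily small, $\sigma=1$ will do.

Now pick $n_1,n_2,\dots$ from the subsequence with $n_{v+1}\ge2^qn_v$. For each $n_v$, form the two bump functions with independent fair signs. Let $m$ and $g$ be their sums over $v$. If $n_1$ is large, the amplitudes sum to at most $\iota$, and $\beta\le t$ for every $v$. Every realization has $P_{m,g,0}\in\mathcal P_0^b$.

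Fix $v$ and condition on the signs at all other scales, which define $m_0$ and $g_0$. By Lemma \ref{lem.mix}(a), the function $G$ for the test $\phi_{n_v}$ is bounded by $M_0b_{n_v}^k$ on $[0,\beta]$. Lemmas \ref{lem.mix}(b) and \ref{lem.extra} give $|G(t)|\le\iota/3+\Gamma_k(t)$. By Lemma \ref{lem.mix}(c), the power of $\phi_{n_v}$ at $P_{m,g,t/\sqrt{n_v}}$, averaged over all signs, is at most $\alpha+\Gamma_k(t)+2\iota/3$. By Fatou's lemma the same bound holds for the average of its lower limit in $v$. Some realization therefore satisfies the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.iff}]
For sufficiency, take $M_n=\eta_n/b_n^2$ in Theorem \ref{thm.test}.

For necessity, let $\pi_{m,g}(t)$ be the limiting oracle power along $P_{m,g,t/\sqrt n}$. The score is $tYD/\{(1+mY)(1+gD)\}$. So the drift is $t\mu_0$, where $\mu_0(w)=\E_{P^0}[D1_w(W)]$ does not depend on $(m,g)$ and $\|\mu_0\|>0$.

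We first show that $\pi_{m,g}(t)\to\pi_{0,0}(t)$ as $\iota=\|m\|_\infty\vee\|g\|_\infty\to0$, uniformly in $\sigma$. Both oracle statistics are invariant to rescaling $X$, so we may take $\sigma=1$. Realize $R_\infty(w)$ as an isonormal Gaussian process on $L^2(P^0)$ evaluated at $\epsilon d_w(dP_{m,g,0}/dP^0)^{1/2}$. These functions are uniformly within $C\iota$ of their values at $m=g=0$. By Lemma \ref{lem.max}, their covering numbers obey a polynomial bound that does not depend on $(m,g)$. Dudley's entropy bound shows that the expected supremum distance between the two processes tends to zero. Also $F_W$ converges in total variation. Hence $c_\alpha$ and the power converge.

Next, at $m=g=0$, write $R_\infty=N\mu_0+R^\perp$. Here $N$ is the standard normal variable obtained by evaluating the isonormal process at $YD$, and $R^\perp$ is independent of $N$. The function $\psi(x)=\Pb(\|x\mu_0+R^\perp\|>c_\alpha)$ is even, and it is nondecreasing in $|x|$ by Anderson's inequality. It tends to one at infinity, while $\E\psi(N)=\alpha$. Since $\pi_{0,0}(t)=\E\psi(N+t)$, we have $\pi'_{0,0}(0)=0$ and $\pi''_{0,0}(0)=\operatorname{Cov}\{\psi(N),N^2\}>0$.

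Thus $\pi_{0,0}(t)>\alpha+\Gamma_2(t)$ for some small $t>0$. If $\liminf\eta_n/b_n^2<\infty$, then Theorem \ref{thm.flat} with $k=2$ and small $\iota$ contradicts oracle power.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.trade}]
(i) Let $S_f(w)$ be the sum of $U_B(w)$ over fold $f$. Choose $\hat w\in\mathcal W_l$ and a sign $\hat\omega$ to maximize $\hat\omega S_0(\hat w)$. By \eqref{eq.env}, $|U_B(w)|\le\bar u=2Kl/\sqrt n$ under all distributions considered. For each block of fold $1$, independently draw a sign with conditional mean $\hat\omega U_B(\hat w)/\bar u$, clipped to $[-1,1]$ if necessary. Append fair signs to obtain $\omega\in\{-1,1\}^n$. Reject with probability $\varphi_k(\omega)$, where $\varphi_k$ is given by Lemma \ref{lem.cube} and
\[
 k=\lceil2\log(1/\eta)/\log(1/b_n)\rceil\le C'n\rho_n(\eta)^2 .
\]

Under the null, condition on $\mathbf X$ and the pilot fold. The signs are independent, with means $\bar\omega_i$ bounded by $lh^s$ in view of \eqref{eq.mean}. The rejection probability minus $\alpha$ equals $\sum_{|I|>k}\hat\varphi_k(I)\prod_{i\in I}\bar\omega_i$, where $\hat\varphi_k(I)$ are the Fourier--Walsh coefficients. By Parseval's identity and the Cauchy--Schwarz inequality, its absolute value is, for large $n$, at most
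\[
 \Big\{\sum_{j>k}(C_lb_n)^{2j}/j!\Big\}^{1/2}\le(C_lb_n)^k\le b_n^{k/2}\le\eta .
\]

Now let $P\in\mathcal A_l(\rho)$ with $\rho\ge n^{-1/2}$, and let $\bar S(w)=\E S_f(w)$. By \eqref{eq.mean}, \eqref{eq.unused}, and $J^{-l}\le1/(8l)$, for large $n$,
\[
 \max_w|\bar S(w)|\ge\frac{n_0}{\sqrt n}\Big\{\rho\Big(\frac1l-\frac1{4l}-J^{-l}\Big)-L^2h^s\Big\}\ge\frac{\sqrt n\rho}{8l^2}.
\]
Moreover,
\[
 \hat\omega S_1(\hat w)\ge\max_w|\bar S(w)|-3\max_{f\le1,\,w}|S_f(w)-\bar S(w)|.
\]
Each $S_f(w)$ has variance at most $C_l$ by Lemma \ref{lem.subg}. Given the data, $\sum_i\omega_i$ has mean $\hat\omega S_1(\hat w)/\bar u$ and variance at most $n$. By Chebyshev's inequality, with probability at least $\bar\pi$,
\[
 n^{-1/2}\sum_i\omega_i\ge\sqrt n\rho/C_l-C''.
\]
If $\rho\ge C\rho_n(\eta)$ with $C$ large, the right side exceeds $A\sqrt k$, and then $\varphi_k(\omega)=1$.

(ii) Take $\sigma=1$, $\rho=c\rho_n(\eta)$, and $t=\sqrt n\rho$. Since $\rho_n(\eta)\le\sqrt2$, we have $\rho\le1/4$ for small $c$. The distribution $P_{0,0,\rho}$ has direction $D$, so it lies in $\mathcal A_l(\rho)$ when $l$ is large.

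Use the mixture with $m_0=g_0=0$ and $\delta=n^{-2}$. By \eqref{eq.beta}, there is $C_0$ such that $\beta\le t$ and $6t/\beta\le n^{C_0}$ for all large $n$. Let
\[
 k=\Big\lfloor\frac{\log(1/\eta)}{(C_0+1)\log n}\Big\rfloor,\qquad\text{so that}\qquad t^2\le c^2(C_0+2)(k+1).
\]
If $k\ge1$, Lemmas \ref{lem.mix} and \ref{lem.extra} bound the power at $P_{0,0,\rho}$, for small $c$, by
\[
 \alpha+\eta n^{C_0k}+\Gamma_k(t)+O(1/n)\le\alpha+72c^2(C_0+2)+O(1/n).
\]
If $k=0$, the chi-square distance between $P_{0,0,\rho}^{\otimes n}$ and $(P^0)^{\otimes n}$ bounds the power by $\alpha+\eta+(e^{t^2}-1)^{1/2}$. For small $c$ and large $n$, both bounds are less than $\bar\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.nopower}]
Draw $n^3$ points $(y_j,x_j,z_j)$ from $Q$, and let $\hat Q$ be their empirical distribution. A sample of size $n$ from $\hat Q$ repeats an index with probability at most $1/n$. Hence $|\E\,\E_{\hat Q}\phi_n-\E_Q\phi_n|\le1/n$. With probability $1-O(1/n)$, the $x_j$ are more than $h'=n^{-7/q}$ apart in the maximum norm. Fix such a configuration.

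For $u,v\in[0,1]$, define $Q_{u,v}$ as follows. Let $X$ be uniform on the $x_j$. Given $X=x_j$, let $Y$ equal $y_j$ with probability $u$ and zero otherwise. Independently, let $Z$ equal $z_j$ with probability $v$ and zero otherwise. Then $Q_{1,1}=\hat Q$, every $Q_{u,v}$ satisfies the null, and $|\epsilon|\le L$.

Let $\chi_j$ be disjointly supported smooth bumps of width $h'$ and height one, centered at the $x_j$. Versions of the nuisance functions are
\[
 m=u\sum_jy_j\chi_j,\qquad F_{Z|X}(z|\cdot)=1(0\le z)+v\sum_j\{1(z_j\le z)-1(0\le z)\}\chi_j .
\]
So $Q_{u,v}\in\mathcal P_0^b$ for $u\le ch'^\tau$ and $v\le ch'^\lambda$, where $c$ depends only on $(\tau,\lambda,q)$.

The function $\E_{Q_{u,v}}\phi_n-\alpha$ is a polynomial of degree at most $n$ in each of $u$ and $v$. By the extremal property of Chebyshev polynomials, a polynomial of degree $n$ that is bounded by one on $[0,u_0]$, with $u_0\le1$, is bounded by $(4/u_0)^n$ at one. Applying this in each variable gives
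\[
 |\E_{\hat Q}\phi_n-\alpha|\le n^{-8sn/q}\big(16c^{-2}n^{7s/q}\big)^n\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.ci}]
For each $y$, the response $1(Y\le y)$ has a regression function in $\mathscr H(\tau,L)$ and an error bounded by one. Under the null, $\E[\epsilon(y)|W]=0$. So \eqref{eq.res}--\eqref{eq.mean} hold in every coordinate, with $|\epsilon_i|$ replaced by one in $u_i$, and Lemma \ref{lem.lin} applies coordinatewise. The covering argument of Lemma \ref{lem.max} applies to $\{\epsilon(y)\}$, and hence to the uniformly bounded products $\epsilon(y)d_w$. These are the only properties of the response used in the upper bounds.

All null distributions used in the lower bounds satisfy $H_0^{CI}$. In \eqref{eq.family}, $F_{Y|X}(y|\cdot)$ is $0$, $(1-m)/2$, or $1$, so $\epsilon(y)$ is either $-\epsilon/2$ or zero. Under $Q_{u,v}$, the function $F_{Y|X}$ has the same form as $F_{Z|X}$. These distributions therefore lie in $\mathcal P_0^{CI}$ for the same parameter values, and the proofs apply unchanged.
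\end{proof}

\section{Lemmas and proofs}

\begin{lemma}\label{lem.kappa}
$|\kappa^{(j)}|\le3\kappa$ for all $j\ge1$. Consequently $|\partial^{\mathbf j}\kappa_\nu|\le T^{|\mathbf j|}\kappa_\nu$ for every multi-index $\mathbf j$.
\end{lemma}
\begin{proof}
Let $g_j(t)=t^j(1-|t|)_+^2$, so that $2\pi|\kappa^{(j)}(y)|=|\int g_j(t)e^{-ity}dt|$. We have $\int|g_j|\le2/3$. The total variation of $g_1'$ is $10/3$. For $j\ge2$, the function $g_j'$ on $[0,1]$ is bounded by one, vanishes at both ends, and has at most three monotone pieces. Its total variation on $\R$ is thus at most $8$. Two integrations by parts give
\[
 \frac{|\kappa^{(j)}(y)|}{\kappa(y)}\le\min\Big(\frac16,\frac2{y^2}\Big)\frac{y^3}{y-\sin y}.
\]
If $y^2\le12$, then $(y-\sin y)/y^3\ge1/6-y^2/120\ge1/15$, and the ratio is at most $5/2$. Otherwise it is at most $2|y|/(|y|-1)<3$.
\end{proof}

\begin{lemma}\label{lem.kernel}
$\int\hat f_n=1$, and $|\hat f_n(y)-\kappa_\nu(y-\hat S_n)|\le(e^{\Delta_n}-1)\kappa_\nu(y-\hat S_n)$ for all $y$.
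\end{lemma}
\begin{proof}
Put $z_B=it^\top\xi_B$. The Fourier transform of $\hat f_n$ is that of $\kappa_\nu(\cdot-\hat S_n)$ multiplied by
\[
 \psi(t)=\exp(-t^\top\hat\Sigma_nt/2)\prod_{B\text{ main}}(1+z_B)e^{-z_B}.
\]
Since $\psi(0)=1$, the integral is one.

For power series, the norm $\|\sum a_{\mathbf j}t^{\mathbf j}\|_T=\sum|a_{\mathbf j}|T^{|\mathbf j|}$ is submultiplicative. We have $\|z_B\|_T=T\|\xi_B\|_1\le1/8$, and so $\|\log(1+z_B)-z_B+z_B^2/2\|_T\le\|z_B\|_T^3$. The quadratic part of $\log\psi$ is $t^\top(\sum\xi_B\xi_B^\top-\hat\Sigma_n)t/2$. Hence $\|\log\psi\|_T\le\Delta_n$ and $\|\psi-1\|_T\le e^{\Delta_n}-1$.

The series $\psi=\sum a_{\mathbf j}t^{\mathbf j}$ converges uniformly on $[-1/\nu,1/\nu]^J$, which supports the Fourier transform of $\kappa_\nu$. Inverting term by term gives $\hat f_n=\sum a_{\mathbf j}(i\partial)^{\mathbf j}\kappa_\nu(\cdot-\hat S_n)$. Now apply Lemma \ref{lem.kappa}.
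\end{proof}

\begin{lemma}\label{lem.subg}
Let $\psi$ be a function of the observations in a block with $|\psi|\le c$, and let $A$ be its sum over the blocks of one fold. Under any distribution, $\E e^{\vartheta(A-\E A)}\le e^{\vartheta^2nc^2}$ for all real $\vartheta$.
\end{lemma}
\begin{proof}
Given the labels, $A$ is a sum of at most $n$ independent terms. Hoeffding's lemma bounds its conditional centered moment generating function by $e^{\vartheta^2nc^2/2}$. The conditional mean is $\sum_Q\lfloor N_Q/K\rfloor\psi_Q$, where $N_Q$ is the count in cell $Q$ and the constants $\psi_Q$ are bounded by $c$. Changing one label changes this by at most $2c$. The bounded differences inequality contributes a second factor $e^{\vartheta^2nc^2/2}$.
\end{proof}

\begin{lemma}\label{lem.tail}
Under Assumptions \ref{ass.mom} and \ref{ass.smooth}, $\E[e^{\Delta_n}1\{\Delta_n>1/2\}]\le C_lb_n^2$.
\end{lemma}
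\begin{proof}
Let $\vartheta=1+4\log(1/b_n)\le C_l(1+\log n)$. The left side is at most $b_n^2\E e^{\vartheta\Delta_n}$, so it suffices to bound this expectation by $C_l$.

Call a block small if $\|\xi_B\|_1\le n^{-3/8}$. Let $\Delta'$ be the first term of $\Delta_n$, computed from the small main and pilot blocks only. By \eqref{eq.env} and $T\varsigma\le1$,
\[
 \Delta_n\le\Delta'+T^3n^{-1/8}+2lT^2\Delta'',\qquad\Delta''=\sum_{i=1}^n\min(u_i,\varsigma)^21\{u_i>n^{-3/8}\}.
\]
The middle term contributes a factor of at most $C_l$.

The folds are i.i.d., so each of the $J^2$ matrix entries in $\Delta'$ is centered. Lemma \ref{lem.subg} with $c=n^{-3/4}$ and convexity give $\E e^{2\vartheta\Delta'}\le2\exp(C_l\vartheta^2n^{-1/2})\le C_l$.

The summands of $\Delta''$ are independent and lie in $[0,\varsigma^2]$, and
\[
 \E\Delta''\le n^{3(r-2)/8}\,n\E u_1^r\le C_lb_n^{1/4}.
\]
Put $\vartheta'=4lT^2\vartheta$. Then $\vartheta'\varsigma^2=\vartheta/(16l)\le1+\frac14\log(1/b_n)$. Using $e^{\vartheta'x}\le1+x\varsigma^{-2}e^{\vartheta'\varsigma^2}$ on $[0,\varsigma^2]$, we get
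\[
 \E e^{\vartheta'\Delta''}\le\exp\big(e\,\varsigma^{-2}b_n^{-1/4}\E\Delta''\big)\le C_l .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem.max}
The $L^2(Q)$ covering numbers of $\{d_w\}$ obey a polynomial bound that depends only on $p+q$, for every probability measure $Q$. For $P\in\mathcal P_0$, the class $\{\epsilon d_w\}$ is Donsker. If $\mathcal I$ is a subset of $N$ given indices and is determined by $\mathbf X$, then
\[
 \E\sup_w\Big|N^{-1/2}\sum_{i\in\mathcal I}V_i\epsilon_id_w(W_i)\Big|\le CL\,(\E|\mathcal I|/N)^{1/2-1/r},
\]
where the $V_i$ are either all one or independent standard normal multipliers.
\end{lemma}
\begin{proof}
Let $Q'$ have the same $X$-marginal as $Q$ and the conditional law $F_{Z|X}$. By Jensen's inequality,
\[
 \|d_w-d_{w'}\|_{L^2(Q)}\le\|1_w-1_{w'}\|_{L^2(Q)}+\|1_w-1_{w'}\|_{L^2(Q')}.
\]
Orthants form a VC class, so covering them under $(Q+Q')/2$ proves the first claim. The envelope $|\epsilon|$ is square integrable, and right continuity gives measurability. The uniform entropy theorem (van der Vaart and Wellner, 1996, Theorem 2.5.2) gives the second claim.

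Given all the $W_i$, the summands are independent and centered. Symmetrization and Dudley's bound, with $Q$ proportional to $\sum_{\mathcal I}\epsilon_i^2\delta_{W_i}$, bound the left side by $C(N^{-1}\E\sum_{\mathcal I}\epsilon_i^2)^{1/2}$. Now apply H\"older's inequality.
\end{proof}

\begin{lemma}\label{lem.lin}
Under $H_0$ and Assumptions \ref{ass.mom}--\ref{ass.l}, $l\,\E\sum_B\|U_B-U_B^0\|_2^2\to0$, where the sum is over all blocks.
\end{lemma}
\begin{proof}
Suppressing the arguments of the functions, we have
\begin{equation}\label{eq.dec}
 \sqrt n\{U_B(w)-U_B^0(w)\}=m^\top(I-\Pi_B)1_w+\epsilon_B^\top(I-\Pi_B)\gamma_w-\epsilon_B^\top\Pi_Bd_w .
\end{equation}
The first two terms are controlled by \eqref{eq.res}. For the third, expand the square. Cross terms vanish because $\E[\epsilon|W]=0$ and $\E[d_w|X]=0$. Since $|d_w|\le1$ and $\sum_j\Pi_{B,ij}^2=\Pi_{B,ii}$,
\[
 \E[(\epsilon_B^\top\Pi_Bd_w)^2|\mathbf X]\le\sum_{i\in B}\Pi_{B,ii}\E[\epsilon_i^2|X_i].
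\]
The diagonal entries lie in $[0,1]$ and sum over all blocks to at most $nJ^{-l}$. By H\"older's inequality,
\[
 l\,\E\sum_B\|U_B-U_B^0\|_2^2\le3lJ\big\{KL^2h^{2\tau}+KL^4h^{2\lambda}+L^2J^{-l(1-2/r)}\big\}.
\]
The first two terms are at most $C_ln^{-2\min(\tau,\lambda)/q}$. The last tends to zero because $J\ge l\to\infty$.
\end{proof}

\begin{lemma}\label{lem.cube}
There is $A=A(\alpha)$ with the following property. For all $n,k\ge1$, some $\varphi_k:\{-1,1\}^n\to[0,1]$ equals one on $\mathcal T=\{\sum_i\omega_i\ge A\sqrt{nk}\}$ and satisfies $\E[(\varphi_k-\alpha)v]=0$ for every polynomial $v$ of degree at most $k$. The expectation is under fair signs.
\end{lemma}
\begin{proof}
Let $\alpha'=\min(\alpha,1-\alpha)$. The inequality $\|v\|_{L^4}\le3^{k/2}\|v\|_{L^2}$ of Bonami (1970) and H\"older's inequality give $\|v\|_{L^2}\le3^k\E|v|$. Also $\Pb(\mathcal T)\le e^{-A^2k/2}$. For large $A$ we get $\E|v|1_{\mathcal T}\le(\alpha'/2)\E|v|$, and hence $\E|v|1_{\mathcal T}\le\alpha'\E|v|1_{\mathcal T^c}$.

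By the Hahn--Banach theorem, there is $g$ with $|g|\le\alpha'$ and $\E[gv1_{\mathcal T^c}]=(1-\alpha)\E[v1_{\mathcal T}]$ for all such $v$. Take $\varphi_k=1$ on $\mathcal T$ and $\varphi_k=\alpha-g$ elsewhere.
\end{proof}

\begin{lemma}\label{lem.mix}
There is an absolute constant $\delta_0>0$ such that, for $\delta\le\delta_0$, the mixture of Appendix \ref{app.def} has the following properties.
\begin{enumerate}
\item[(a)] For $0\le t\le\beta$, $G(t)$ is an average of $\E_{P_{m,g,0}}\phi-\alpha$ over the signs.
\item[(b)] $|G(t)|\le e^{|t|^2}$ for all $t\in\mathbb C$.
\item[(c)] Fix $t>0$. The difference between $\alpha+G(t)$ and the average of $\E_{P_{m,g,t/\sqrt n}}\phi$ over independent fair signs tends to zero as $\max(\delta,a,a',1/n)\to0$, uniformly in $\phi,m_0,g_0,\sigma$.
\item[(d)] If $m_0=g_0=0$, $\delta=n^{-2}$, and $0\le t\le\sqrt n/4$, then $|\alpha+G(t)-\E_{P_{0,0,t/\sqrt n}}\phi|\le C/n$.
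\end{enumerate}
\end{lemma}
\begin{proof}
Under $\E_0$ and given $\mathbf X$, different cubes are independent. Moreover, the signs $\omega$ with the responses are independent of the signs $\omega'$ with the $Z_i$. So all signs are independent given the data, and all $A_j,A_j'$ are independent and centered given $\mathbf X$.

Let $N_j$ be the number of observations in cube $j$. By Bayes' formula,
\[
 A_j=\tanh\sum_{i\text{ in cube }j}\operatorname{artanh}\frac{a\chi_j(X_i)Y_i}{1+m_0(X_i)Y_i}.
\]
The same formula holds for $A_j'$ with $(a',g_0,D_i)$. Subadditivity of $\tanh$ gives $|A_j|\le2aN_j$ and $|A_j'|\le2a'N_j$. If $N_j=1$, then $\E_0[A_j^2|\mathbf X]\le4a^2/3$ and $\E_0[A_j'^2|\mathbf X]\le4a'^2/3$. Since each cube has probability at most $\delta/n$, binomial factorial moments give
\begin{equation}\label{eq.coll}
 \sum_j\E[N_j^41\{N_j\ge2\}]\le Cn\delta .
\end{equation}
We also use the negative association of multinomial counts (Joag-Dev and Proschan, 1983). It gives $\E\prod_j\psi(N_j)\le\prod_j\E\psi(N_j)$ for nondecreasing $\psi\ge1$, first for finitely many cubes and then for all by monotone convergence.

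(a) Give the pairs $(\omega_j,\omega_j')$ independent laws with probabilities $(1+t\omega_j\omega_j'/\beta)/4$. The density of the resulting law of the data, relative to its law under $\E_0$, is the posterior mean of $\prod_j(1+t\omega_j\omega_j'/\beta)$ over the occupied cubes. This equals $\Lambda_t$.

(b) Let $c(0)=0$, $c(1)=16/9$, and $c(N)=16N^4$ for $N\ge2$. By the bounds above, for small $\delta_0$,
\[
 \E_0|\Lambda_t|^2\le\E\prod_j\{1+|t|^2c(N_j)/n\}\le\exp\{|t|^2(16/9+C\delta)\}\le e^{2|t|^2}.
\]

(c) Put $\theta=t/\sqrt n$. The average power minus $\alpha$ is $\E_0[(\phi-\alpha)\Lambda']$, where
\[
 \Lambda'=\prod_i(1+x_i'),\qquad x_i'=\frac{\theta Y_iD_i}{\{1+m(X_i)Y_i\}\{1+g(X_i)D_i\}}.
\]
Here $|x_i'|\le4\theta$ and $\E_0\Lambda'^2\le e^{2t^2}$. Write $\Lambda_t=\prod_i(1+x_i)$, where $x_i=tA_jA_j'/\beta$ for the first observation in cube $j$ and $x_i=0$ for the others. Let $y_i=x_i-x_i'$.

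In every cube, $\sum|y_i|\le8\theta N_j^2$. If $N_j=1$ and $\chi_j(X_i)=1$, then $|y_i|\le C\theta(a+a')$. By \eqref{eq.coll} and the positioning of the tiling,
\[
 \E_0\sum_j\Big(\sum_{i\text{ in cube }j}|y_i|\Big)^2\le Ct^2(a+a'+\delta).
\]
Given $\mathbf X$, the sums of $y_i$ over different cubes are independent and centered. Hence $\sum_iy_i$ and $\sum_iy_i^2$ both tend to zero in probability. With probability tending to one,
\[
 \log\frac{\Lambda_t}{\Lambda'}=\sum_i\log\Big(1+\frac{y_i}{1+x_i'}\Big)=\sum_iy_i+O\Big\{\sum_iy_i^2+t\Big(\sum_iy_i^2\Big)^{1/2}\Big\}.
\]
So $\Lambda_t-\Lambda'\to0$ in probability. It is bounded in $L^2$, and therefore tends to zero in $L^1$. All bounds are uniform as stated.

(d) Let $\mathcal G$ be the event that all $N_j\le1$ and that $\sum_j\chi_j(X_i)=1$ for all $i$. Then $\Pb(\mathcal G^c)\le2n\delta=2/n$. On $\mathcal G$, the law of the data given $\mathbf X$ is the same under $\E_0$ as under $P^0$. There $\Lambda_t=\prod_i(1+\theta Y_iD_i)$ is exactly the likelihood ratio of $P_{0,0,\theta}$.

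In general, the factors of $\Lambda_t$ with $N_j=1$ are nonnegative with conditional mean one. Since $4\theta\le1$,
\[
 \E_0[|\Lambda_t|\,|\,\mathbf X]\le\Xi=\prod_j(1+N_j^21\{N_j\ge2\}).
\]
We have $\Xi=1$ on $\mathcal G$, and $\E\Xi\le e^{C/n}$ by \eqref{eq.coll}. Hence $\E_0[|\Lambda_t|1_{\mathcal G^c}]\le\E\Xi-\Pb(\mathcal G)=O(1/n)$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem.extra}
Let $G$ be entire, with $|G(z)|\le e^{|z|^2}$ on $\mathbb C$ and $|G|\le\eta$ on $[0,\beta]$. For every integer $k\ge1$ and $\beta\le t\le\sqrt{k+1}/2$,
\[
 |G(t)|\le\eta(6t/\beta)^k+\Gamma_k(t).
\]
\end{lemma}
\begin{proof}
Let $G_k$ be the polynomial of degree at most $k$ that interpolates $G$ at $t_j=j\beta/k$, $j=0,\dots,k$. Lagrange's formula gives
\[
 |G_k(t)|\le\eta\sum_{j=0}^k\frac{(kt/\beta)^k}{j!(k-j)!}=\eta\frac{(2kt/\beta)^k}{k!}\le\eta(2et/\beta)^k .
\]
Hermite's remainder formula gives
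\[
 G(t)-G_k(t)=\frac1{2\pi i}\oint_{|z|=\sqrt{k+1}}\frac{G(z)}{z-t}\prod_{j=0}^k\frac{t-t_j}{z-t_j}\,dz .
\]
On the contour, each denominator has modulus at least $\sqrt{k+1}/2$. The remainder is thus at most $2(2et/\sqrt{k+1})^{k+1}$. Finally, $2e<6$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Antos, A., Gy\"orfi, L., and Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. \emph{J. Statist. Plann. Inference} 83, 91--100.
\item Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. \emph{J. Amer. Statist. Assoc.} 83, 687--697.
\item Bierens, H. J. (1982). Consistent model specification tests. \emph{J. Econometrics} 20, 105--134.
\item Bogdanov, A., Ishai, Y., Viola, E., and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. In \emph{CRYPTO 2016}.
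\item Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20, 335--402.
\item Calonico, S., Cattaneo, M. D., and Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression. \emph{Bernoulli} 28, 2998--3022.
\item Chen, D., Hore, R., and Barber, R. F. (2026). Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751.
\item Davydov, Yu. A., Lifshits, M. A., and Smorodina, N. V. (1998). \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society.
\item Delgado, M. A. and Gonz\'alez Manteiga, W. (2001). Significance testing in nonparametric regression based on the bootstrap. \emph{Ann. Statist.} 29, 1469--1507.
\item Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. \emph{J. Multivariate Anal.} 50, 30--40.
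\item Escanciano, J. C. (2026). Locally robust kernel specification tests for conditional moment restrictions. arXiv:2607.24382.
\item Fan, Y. and Li, Q. (1996). Consistent model specification tests: omitted variables and semiparametric functional forms. \emph{Econometrica} 64, 865--890.
\item Gossner, O. and Schlag, K. H. (2013). Finite-sample exact tests for linear regressions with bounded dependent variables. \emph{J. Econometrics} 177, 75--84.
\item Hall, P. (1992). \emph{The Bootstrap and Edgeworth Expansion}. Springer.
\item Hall, P. and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry--Esseen theorems for Edgeworth expansion. \emph{Ann. Statist.} 23, 363--375.
\item Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.} 11, 286--295.
\item Kim, I., Neykov, M., Balakrishnan, S., and Wasserman, L. (2022). Local permutation tests for conditional independence. \emph{Ann. Statist.} 50, 3388--3414.
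\item Lavergne, P. and Vuong, Q. (2000). Nonparametric significance testing. \emph{Econometric Theory} 16, 576--601.
\item Lee, C. E. and Zhang, X. (2026). Testing conditional mean independence. arXiv:2611.16227.
\item Lundborg, A. R., Kim, I., Shah, R. D., and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. \emph{Ann. Statist.} 52, 2851--2878.
\item McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2, 620--628.
\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
\item Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 1514--1538.
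\item Song, X. and Yuan, J. (2026). A projection approach to nonparametric significance and conditional independence testing. arXiv:2602.15289.
\item Stute, W. (1997). Nonparametric model checks for regression. \emph{Ann. Statist.} 25, 613--641.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.
\end{list}

\end{document}
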